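\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\Cav}{\mathcal{C}}
\newcommand{\Cone}{\mathrm{Cone}}
\newcommand{\Ball}{\mathrm{Ball}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Lad}{\mathcal{L}}
\newcommand{\Tr}{\mathcal{T}}
\newcolumntype{P}[1]{>{\raggedright\arraybackslash}p{#1\linewidth}}

\title{\textbf{Tight Worst-Case Reversal Bounds in Cellular Machines\\
for Exact-Arrival Multi-Agent Path Finding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

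\begin{document}
\maketitle

\begin{abstract}
A cellular machine for exact-arrival multi-agent path finding places an automaton on each space-time cell of a
known topology. Given feasible endpoints, each automaton must decide whether its cell is used. Aono proved that
without global flags such a machine must in general communicate both forward and backward in time, even when
every agent's reachability cavity is supplied. His instances never require a single causal path to change
direction. We determine how many such \emph{reversals} are required, with local states and messages of
unrestricted size as in his model. Without flags, the worst case for $a$ agents is exactly $a-1$. The lower
bound uses two queries on $8a+3$ cells of depth four, and for two agents eleven cells of depth three suffice. We
then allow one-bit global flags. Let $N$ bound the number of cells and $r$ the number of reversals, and suppose
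$\mu=N/(r+1)\ge19$. For flags of constant aggregation width, such as OR and XOR, the worst-case number of flag
bits lies between $\Omega(\min\{N,2^{\mu/48}\})$ and $\min\{2N,2^{36\mu}\}$. The linear cost known for
one-directional machines thus persists up to order $N/\log N$ reversals, and that order is optimal. With
$1\le k\le N$ such flags per round and no restriction on direction, the worst-case number of rounds is
$\Theta(N/(k+\log N))$; the previous lower bound was $\Omega(\sqrt{N/k})$. For flags of unrestricted width the
cost lies between $\Omega(\mu)$ and $O(\mu\log\mu)$ bits. The lower bounds hold for bounded-error randomized
machines, and the upper bounds are deterministic.
\end{abstract}

\noindent\textbf{Keywords:} multi-agent path finding; exact arrival; cellular machine; reversal hierarchy;
global aggregate flags; set disjointness; uncrossing.

\section{Introduction}

\subsection{The obstruction}

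Take a group of agents whose departures and arrivals are prescribed in both place and time. A late conflict
with one agent can dictate a second agent's early choice. That choice can block a third agent, dictating where
the third will be later, and so on. The reason for a cell's correct output then zigzags through scheduled time.
This paper asks how much of the zigzag a locally wired machine has to follow.

Aono \cite{aono} introduced the machine model and proved the first result of this kind. On a topology with two
agents, twelve cells and depth three, no flagless machine that communicates only forward in time is correct,
however long it runs. The mirror image defeats backward-only machines, so the disjoint union of the two needs
both orientations. That union, however, is solved by running backward on one part and forward on the other. No
signal ever turns around. Whether one causal path can be forced to use both orientations is left open in
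\cite[Sections 1.4 and 10.1]{aono}.

We show that it can, and that every further agent can force one further turn. We also show that a global
channel made of OR or XOR flags is a poor substitute for these turns.

\subsection{What ``tight'' means in the title}

The matching bounds have the following scope.
\begin{enumerate}[leftmargin=2.6em,itemsep=2pt,label=(T\arabic*)]
\item \textbf{The task.} Queries are promised to be feasible, only vertex conflicts occur, and any valid joint
output is accepted.
\item \textbf{The machine.} Its code may depend on the topology, and its states and local messages may be
arbitrarily large. These are the conventions of \cite{aono}. Our upper bounds use this freedom.
\item \textbf{The match.} Bounds are for the worst topology with a given number of agents or cells. Without
flags they agree exactly. With constant-width flags they agree up to a constant factor and a constant in the
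exponent.
\end{enumerate}

\subsection{Contributions}

\begin{enumerate}[leftmargin=1.6em,itemsep=3pt]
\item \textbf{Theorem~\ref{thm:eleven}}: a two-agent topology with eleven cells and depth three on which every
correct flagless machine has a causal path that uses both orientations.
\item \textbf{Theorem~\ref{thm:main}}: for flagless machines and $a$ agents, $a-1$ reversals always suffice and
are necessary in the worst case.
\item \textbf{Theorems~\ref{thm:price} and~\ref{thm:tradeoff}}: a trade-off between reversals and flag bits. For
constant-width flags, $\Theta(N)$ bits are needed in the worst case if $r+1\le N/(48\log N)$, whereas
$N^{\varepsilon}$ bits suffice if $r+1\ge36N/(\varepsilon\log N)$. For unrestricted width we determine the cost
up to a logarithmic factor.
\item \textbf{Corollary~\ref{cor:rounds}}: with $1\le k\le N$ constant-width flags per round and no restriction
on direction, the worst-case round complexity is $\Theta(N/(k+\log N))$.
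\end{enumerate}

\subsection{Relation to Aono's paper}

From \cite{aono} we take the problem, the machine class, the crossed pair of conflicts, the cone argument and
transcript counting. The table compares worst-case results. Its last three rows assume constant-width flags in
the right-hand column, and the last two assume $1\le k\le N$. Aono's lower bounds need no assumption on width,
but are stated for deterministic machines only.

\begin{center}\small
\begin{tabular}{@{}P{0.24}P{0.34}P{0.35}@{}}
\toprule
& Aono \cite{aono} & this paper\\
\midrule
no flags & each orientation is used somewhere (Thm.~2, Cor.~3) & one causal path reverses $a-1$ times, and this
is optimal\\
\addlinespace
$\Omega(N)$ flag bits needed & by one-directional machines (Thm.~3) & up to order $N/\log N$ reversals\\
\addlinespace
rounds, lower bound & $\Omega(\sqrt{N/k})$ (Prop.~3, optimized) & $\Omega(N/(k+\log N))$\\
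\addlinespace
rounds, upper bound & the diameter, up to order $N$ (Prop.~2) & $O(N/(k+\log N))$\\
\bottomrule
\end{tabular}
\end{center}

Randomized lower bounds and better upper bounds on general topologies are both listed as future work in
\cite[Section 10.3]{aono}.

\section{Preliminaries}

Logarithms are to base two unless written $\ln$.

\subsection{Instances}

\begin{definition}[Topology, query, output; after \cite{aono}]
A \emph{topology} gives each of $a$ agents its own finite directed graph. The vertices are called \emph{cells},
$Q$ is the set of all cells, and $N=|Q|$. Each cell $q$ has a rank $\tau(q)\in\mathbb N$, and every edge raises
the rank by one. The cells are partitioned into \emph{slots}, each lying within one rank. Cells of different
agents in the same slot \emph{conflict}, written $q\sim q'$. The \emph{fabric} is the undirected graph formed
by the edges and the conflicts; degrees, distances and components refer to it. The \emph{depth} is the largest
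difference of ranks.

A \emph{query} $\theta$ gives each agent $i$ two \emph{pins}: a start $s_i$ and a goal $g_i$ reachable from
it. An output marks every cell ON or OFF. It is \emph{valid} if all pins are ON, every ON cell of agent $i$ lies
on a directed $s_i$--$g_i$ path of ON cells, and no two ON cells conflict. It is \emph{thin} if each agent's ON
cells form a single path. A query is \emph{feasible} if it has a valid output.
\end{definition}

Keeping one path per agent turns a valid output into a thin one. Our lower bounds accept any valid output and
our algorithms produce thin ones, so the results hold under either convention.

The \emph{cavity} $\Cav_i(\theta)$ is the set of cells on directed $s_i$--$g_i$ paths, with conflicts ignored.
It contains every cell of agent $i$ that is ON in a valid output. The \emph{label} of a cell consists of two
\emph{markers}, saying whether it is a start and whether it is a goal, together with the cavity membership bits
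of the cell and of the cells in conflict with it. This is the more generous of the two inputs in \cite{aono}.

In our constructions the conflicts are disjoint pairs of cells of equal rank. Each pair is a slot, and every
other cell is alone in its slot.

\subsection{Walks and reversals}

A step of a walk in the fabric is \emph{forward} if it raises the rank and \emph{backward} if it lowers it.
Steps across conflicts are neither. List the forward and backward steps in order. The number of
\emph{reversals} of the walk is the number of consecutive pairs in this list that differ in direction. Put
\[
\Cone_r(z)=\{y\in Q:\text{ some walk from $y$ to $z$ has at most $r$ reversals}\}.
\]

\begin{lemma}[Zigzags]\label{lem:zigzag}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If a walk visits $q_0,\dots,q_m$ in this order, and the differences $\tau(q_i)-\tau(q_{i-1})$ are nonzero
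and alternate in sign, then the walk has at least $m-1$ reversals.
\item Any two cells of $\Cone_r(z)$ are joined by a walk with at most $2r+1$ reversals.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Between $q_{i-1}$ and $q_i$ the walk takes a step whose direction is the sign of the rank difference. These
$m$ steps alternate, and inserting entries into a list cannot reduce its number of changes. (b) Follow one walk
to $z$ and then the other in reverse. The junction adds at most one reversal.
\end{proof}

\section{The machine class}

\begin{definition}[Cellular machines with a reversal bound]\label{def:class}
Fix a topology. A deterministic machine is specified as follows. All its maps are total. They may depend on the
topology, the cell and the round number, but not on the query.

\smallskip\noindent\textbf{(S) States.} Each cell has a state, initially a function of its label. States and
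messages are finite tuples of \emph{fields}, each with a finite range.

\smallskip\noindent\textbf{(R) Rounds.} In each of $R$ synchronous rounds, the flag bits of the round are first
computed from the current states. Each cell then computes a message for each fabric neighbour from its state
and these bits. Finally it computes its new state from the old one, the flag bits and the messages received.

\smallskip\noindent\textbf{(G) Flags.} The number of flags in each round is fixed in advance, and $B$ is their
total over the run. For each flag, every cell maps its state to a \emph{contribution} in a finite commutative
semigroup. A fixed map turns the sum of the contributions into one bit, which all cells read. The flag has
\emph{width} at most $w$, for an integer $w\ge1$, if the semigroup has at most $2^w$ elements. A machine with
$B=0$ is \emph{flagless}.

\smallskip\noindent\textbf{(Y) Output.} After round $R$ each cell computes ON or OFF from its state.

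\smallskip\noindent\textbf{(D) Reversals.} The \emph{dependency graph} has a node for each label, each state
field and message field in each round, each contribution, each flag bit and each output. Every node except a
flag bit is located at a cell, with messages located at their senders. There is an arc from $\nu$ to $\nu'$ if
changing the argument $\nu$ alone can change the value of the map that computes $\nu'$. Arcs into flag bits are
omitted. A \emph{causal path} is a directed path that begins at a label. Its locations trace a walk in the
fabric, whose reversals we call the reversals of the path. The machine \emph{makes at most $r$ reversals} if
every causal path has at most $r$.

\smallskip
A \emph{randomized} machine is a probability distribution over deterministic machines, each obeying the stated
resource bounds. This covers shared and private coins. A machine \emph{solves} a topology if, on every feasible
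query, its output is valid with probability at least $2/3$.
\end{definition}

\begin{remark}[Comparison with \cite{aono}]
Aono's class $\mathrm{CellularEA}(k)$ is the deterministic case with $k$ flags in every round, so that $B=kR$.
His cells can keep the round number in their states. His forward-only and backward-only machines make zero
reversals. Fields allow a cell to relay several signals without mixing them, and our lower bounds hold for
every division into fields.

Width is not a parameter in \cite{aono}. The flags used in the algorithms there are ORs, which have width one,
as do AND and XOR. Threshold flags have width $O(\log N)$. We treat bounded and unrestricted width separately,
because the answers differ.
\end{remark}

\subsection{Locality}

Part (a) of the next lemma is the reversal-bounded form of \cite[Lemma 2]{aono}.

\begin{lemma}[Conditioned locality]\label{lem:local}
Let $M$ be a deterministic machine.
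\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $M$ makes at most $r$ reversals, the value of each node located at $z$ is a function of the labels in
$\Cone_r(z)$ and of the flag bits computed before that node.
\item If $M$ is flagless and its outputs at $z$ differ on two queries, then some causal path ends at the output
of $z$ and has, at every node, different values in the two runs.
\end{enumerate}
\end{lemma}

\begin{proof}
The dependency graph is acyclic, and every node other than a label or a flag bit is a function of its
in-neighbours. By repeated substitution, each node is a function of the labels and flag bits that have a path
to it. If the node is at $z$, those labels lie in $\Cone_r(z)$. This proves (a). For (b), a node that differs
between the runs is either a label or has an in-neighbour that differs. Trace such in-neighbours back from the
output.
\end{proof}

\subsection{The class is not vacuous: $a-1$ reversals suffice}

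\begin{proposition}[Gathering through the pins]\label{prop:gather}
Every topology with $a$ agents is solved by a deterministic flagless machine that makes at most $a-1$ reversals
and runs for fewer than $N$ rounds.
\end{proposition}

\begin{proof}
For every pair $y,z$ with $y\in\Cone_{a-1}(z)$, fix a shortest walk from $y$ to $z$ with at most $a-1$
reversals. It has fewer than $N$ steps, since deleting a closed subwalk adds no reversals. Use a dedicated field
to carry the label of $y$ along this walk and store it at $z$. Only the output maps will combine different
fields, so the machine makes at most $a-1$ reversals.

Given a feasible query, call two agents \emph{linked} if their cavities contain conflicting cells. Let
$z\in\Cav_i$, and let $K$ be the component of $i$ in the graph of links. We claim that both pins of each
$j\in K$ lie in $\Cone_{a-1}(z)$.

Take a path of links $j=j_1,\dots,j_m=i$ with $m\le a$, and choose a conflict witnessing each link. For $t<m$,
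the \emph{exit} of $j_t$ is its cell in the chosen conflict with $j_{t+1}$. The exit of $j_m$ is $z$. Start at
either pin of $j_1$ and walk to its exit, forward from the start or backward from the goal. After crossing into
the next cavity, continue in the same direction to the pin at that end. Then turn around and walk to the exit.
All these stretches exist, because each cell of a cavity lies on a directed path between its pins. We turn once
in each of $j_2,\dots,j_m$, which proves the claim.

Now $z$ computes the cavities and links of all agents whose two pins it has seen. These agents include $K$, so
the component of $i$ among them is exactly $K$. The cell outputs its own bit of the lexicographically first thin
valid output for the agents of $K$. One exists by feasibility, and all cells in the cavities of $K$ choose the
same one. Cells outside their cavities output OFF. Cavities from different components have no conflicts, so the
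whole output is valid.
\end{proof}

\section{Warm-up: one reversal on eleven cells}

Consider the following topology. Ranks increase from $0$ at $s$ and $s'$.
\[
\begin{array}{ll}
\text{selector:} & s\to u,\quad s\to u',\quad u\to g^0,\quad u\to g^1,\quad u'\to g^0;\\[2pt]
\text{responder:} & s'\to y^0\to z^0\to h,\quad s'\to y^1\to z^1\to h;\\[2pt]
\text{conflicts:} & u\sim y^0,\quad g^0\sim z^1.
\end{array}
\]
For $b\in\{0,1\}$, the query $\theta_b$ pins the selector at $(s,g^b)$ and the responder at $(s',h)$.

\begin{theorem}[One path, both orientations]\label{thm:eleven}
Both queries on this two-agent, eleven-cell, depth-three topology are feasible. Every flagless machine that
makes no reversal errs with probability at least $1/2$ on one of them, whatever its number of rounds.
\end{theorem}

\begin{proof}
Under $\theta_0$, the paths $s\,u'g^0$ and $s'y^0z^0h$ form a valid output. Every valid output has $g^0$ ON,
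hence $z^1$ OFF, hence $z^0$ ON. Under $\theta_1$, the paths $s\,u\,g^1$ and $s'y^1z^1h$ form a valid output.
Every valid output has $u$ ON, hence $y^0$ and $z^0$ OFF.

A walk to $z^0$ with no backward step begins in $\{z^0,y^0,s',u,s\}$. One with no forward step begins in
$\{z^0,h\}$. The cell $u$ lies in the selector's cavity under both queries, so labels differ only at
$u',g^0,g^1,z^1$. None of these is in $\Cone_0(z^0)$. By Lemma~\ref{lem:local}(a), a deterministic machine gives
the same output at $z^0$ on both queries, and so errs on one. For a randomized machine the two error
probabilities therefore sum to at least one.
\end{proof}

This one pair of queries excludes forward-only machines, backward-only machines, and machines that run the two
kinds side by side and combine the results at each cell.

\section{The main theorem}

\subsection{The gadget}\label{sec:gadget}

A \emph{lane} is a directed path of three cells, of ranks $1,2,3$. A \emph{switch} is an agent with a start at
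rank $0$, a goal at rank $4$, and two disjoint lanes between them, numbered $0$ and $1$. It has eight cells, and
its pins are the same in all queries that we use. Write $W[c,t]$ for the cell of rank $t$ in lane $c$ of agent
$W$. In a valid output each lane is entirely ON or entirely OFF, and at least one lane is ON.

Let $\rho_i=3$ for odd $i$ and $\rho_i=2$ for even $i$. A \emph{chain} is a sequence of switches
$W_1,\dots,W_m$ with the crossed conflicts
\[
W_i[c,\rho_i]\sim W_{i+1}[1-c,\rho_i]\qquad(1\le i<m,\ c\in\{0,1\}).
\]
These conflicts use no cell of rank $1$, and no cell of rank $2$ in $W_1$.

\begin{definition}[The ladder $\Lad_a$]
Let $a\ge2$. The ladder consists of a chain $W_1,\dots,W_{a-1}$ and a selector with eleven cells. The selector
starts at a cell $s$ of rank $0$. For each $c\in\{0,1\}$ it has the edges and conflicts
\begin{gather*}
s\to u^c\to v^c\to e^c\to g^c,\qquad u^c\to m^c,\qquad m^c\to e^0,\qquad m^c\to e^1,\\
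u^c\sim W_1[1-c,1],\qquad m^c\sim W_1[c,2].
\end{gather*}
The query $\theta_b$ pins the selector at $(s,g^b)$. The \emph{target} is $z=W_{a-1}[1,\rho_{a-1}]$.
\end{definition}

The ladder has $8a+3$ cells, depth four and maximum degree four. The cells $m^0,m^1$ are decoys. No valid output
uses them, but they keep $u^0$ and $u^1$ in the cavity under both queries. This hides the query from every cell
that has a conflict.

\subsection{The forced output}

\begin{lemma}[Chains copy a bit]\label{lem:chain}
In a valid output, all switches of a chain of length at least two have exactly one lane ON, with the same
number. Conversely, putting all switches on the same lane violates no conflict of the chain.
\end{lemma}

\begin{proof}
Suppose lane $c$ of a switch is ON. Then lane $1-c$ of each neighbouring switch is OFF, so its lane $c$ is ON.
This in turn forces lane $1-c$ of the first switch OFF. Continue along the chain. The converse holds because
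each conflict joins lanes with different numbers.
\end{proof}

\begin{lemma}[Forced output]\label{lem:forced}
The query $\theta_b$ on $\Lad_a$ is feasible. In every valid output the target is ON if and only if $b=1$.
\end{lemma}

\begin{proof}
The selector path $s\,u^bv^be^bg^b$, with every switch on lane $b$, is valid. Now take any valid output, and let
lane $c$ of $W_1$ be ON. Then $u^{1-c}$ and $m^c$ are OFF. The cells $v^{1-c}$ and $m^{1-c}$ are also OFF, since
their only predecessor is $u^{1-c}$. So the selector uses $v^c$ at rank $2$. The only goal reachable from $v^c$
is $g^c$, whence $c=b$. Thus $W_1$ uses lane $b$ alone, and by Lemma~\ref{lem:chain} so does every other switch.
\end{proof}

\subsection{Cone invariance}

\begin{lemma}[Cone invariance]\label{lem:cone}
The labels under $\theta_0$ and $\theta_1$ differ only on $\Delta=\{v^0,v^1,e^0,e^1,g^0,g^1\}$. Every walk from
$\Delta$ to the target has at least $a-1$ reversals.
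\end{lemma}

\begin{proof}
Under $\theta_b$ the selector's cavity is $\{s,u^0,u^1,m^0,m^1,v^b,e^b,g^b\}$, and the cavity of a switch is the
whole switch. So markers and cavity membership change only on $\Delta$. No cell of $\Delta$ has a conflict, so
no other label changes.

Take a walk from $\Delta$ to $z$, and let $q_0q_1$ be its first step out of $\Delta$. This step goes from some
$v^c$ to $u^c$, or from some $e^c$ to a decoy. Hence $\tau(q_0)>\tau(q_1)$ and $\tau(q_1)\le2$.

The agents are coupled in a line. The walk therefore makes its first visits to $W_1,\dots,W_{a-1}$ in that
order, after $q_1$, and it first enters $W_{i+1}$ from $W_i$. For $1\le i\le a-2$ let $q_{i+1}$ be the first cell
of $W_{i+1}$ on the walk, and let $q_a=z$ be the end of the walk. Then $\tau(q_{i+1})=\rho_i$ for
$1\le i\le a-1$, so
\[
\tau(q_0)>\tau(q_1)<\tau(q_2)>\tau(q_3)<\cdots.
\]
Apply Lemma~\ref{lem:zigzag}(a) to $q_0,\dots,q_a$.
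\end{proof}

\subsection{The exact number of reversals}

\begin{theorem}[Exact reversal hierarchy]\label{thm:main}
Let $a\ge2$. Cavities are supplied, and rounds, states and local messages are unrestricted.
\begin{enumerate}[label=(\roman*),itemsep=2pt]
\item Every deterministic flagless machine that is correct on the feasible queries $\theta_0,\theta_1$ of
$\Lad_a$ has a causal path with at least $a-1$ reversals, on which every node takes different values in the two
runs.
\item Every randomized flagless machine on $\Lad_a$ that makes at most $a-2$ reversals errs with probability at
least $1/2$ on one of these queries.
\item Every topology with $a$ agents is solved by a deterministic flagless machine that makes at most $a-1$
reversals.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:forced} the outputs at the target differ. Lemma~\ref{lem:local}(b) gives a causal path of
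differing values that ends there. By Lemma~\ref{lem:cone} it begins in $\Delta$ and has at least $a-1$
reversals. (ii) By (i), each deterministic machine in the distribution errs on at least one query, so the error
probabilities sum to at least one. (iii) is Proposition~\ref{prop:gather}.
\end{proof}

In particular, for every $r\ge0$ the topology $\Lad_{r+2}$ separates flagless machines with $r$ reversals from
those with $r+1$.

\section{Bandwidth: the price of missing reversals}

\subsection{Warm-up: the direct sum}

\begin{proposition}[Flags of any width]\label{prop:sum}
Take $p$ disjoint copies of $\Lad_{r+2}$, with $p(8r+19)$ cells in all. Suppose a machine makes at most $r$
reversals and is correct with probability at least $\varepsilon>0$ on every feasible query. Then
$B\ge p-\log(1/\varepsilon)$, whatever the width of the flags. If $\varepsilon>1/2$, then $B\ge p$.
\end{proposition}

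\begin{proof}
Choose $\theta_0$ or $\theta_1$ in each copy. These $2^p$ queries force distinct output vectors at the $p$
targets, and agree on the labels in the cones $\Cone_r$ of the targets (Lemmas~\ref{lem:forced}
and~\ref{lem:cone}). By Lemma~\ref{lem:local}(a), the target vector of a deterministic machine is a function of
its flag bits. Such a machine is thus correct on at most $2^B$ of the queries. Averaging gives
$\varepsilon\le2^{B-p}$. The last claim follows because $B$ is an integer.
\end{proof}

This bound decays like $N/r$, since each flag bit is charged to a separate chain. We now make $\ell$ chains cost
order $2^\ell$ flag bits. The chains will carry the address of a common element of two sets. The address is
short, but finding it is expensive.

\subsection{Two trees joined by chains}

We need two more kinds of agent. A \emph{clause} is built like a switch but has three lanes, numbered $0,1,2$,
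and hence eleven cells. A \emph{dial} has two lanes that leave a common start and lead to separate goals of rank
$4$, and hence nine cells. A query \emph{sets the dial to $c$} by pinning the goal of lane $c$. That lane is then
ON and the other is OFF.

\begin{definition}[The tree pair $\Tr(\ell,L)$]
Let $\ell,L\ge1$ and $n=2^\ell$. A \emph{side} has an agent $T_u$ for each binary word $u$ with $|u|\le\ell$.
This agent is a dial if $|u|\in\{0,\ell\}$ and a switch otherwise. For each $u$ with $|u|<\ell$ the side also
has a switch $C_u$ and two clauses $K_{u0},K_{u1}$. For $b\in\{0,1\}$ the conflicts are
\[
K_{ub}[0,2+b]\sim T_u[1,2+b],\qquad K_{ub}[1,1]\sim C_u[b,1],\qquad K_{ub}[2,1]\sim T_{ub}[0,1].
\]
The topology $\Tr(\ell,L)$ has a left side, a right side and $\ell$ chains. Chain $j$ consists of the left
switches $C_u$ with $|u|=j-1$, in any order, then $L$ new \emph{middle} switches, then the right switches $C_u$
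with $|u|=j-1$.

For $X,Y\subseteq\{0,1\}^\ell$, the query $\theta(X,Y)$ sets both root dials to $1$. It sets the left leaf dial
$T_u$ to $1$ if $u\in X$ and to $0$ otherwise, and does the same on the right with $Y$.
\end{definition}

Every cell has at most one conflict, so the maximum degree is three. The depth is four. A side has at most
$9(2n-1)+8(n-1)+11(2n-2)<48n$ cells, so
\begin{equation}\label{eq:size}
\Tr(\ell,L)\text{ has at most }96\cdot2^\ell+8\ell L\text{ cells.}
\end{equation}
Each agent has bounded diameter, and each agent of a side is at most $2\ell$ conflicts away from the root of
that side. The diameter of $\Tr(\ell,L)$ is therefore $O(\ell+L)$.

By Lemma~\ref{lem:chain}, a valid output puts all of chain $j$ on one lane $\alpha_j$. Call
$\alpha=\alpha_1\cdots\alpha_\ell$ the \emph{address} of the output. It can be read from left cells alone.

\begin{lemma}[Forced address]\label{lem:address}
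If $X\cap Y\ne\varnothing$, then $\theta(X,Y)$ is feasible, and the address of every valid output lies in
$X\cap Y$.
\end{lemma}

\begin{proof}
The clause $K_{ub}$ has an unblocked lane unless lane $1$ of $T_u$, lane $b$ of $C_u$ and lane $0$ of $T_{ub}$
are all ON.

Let $\alpha$ be the address of a valid output, and consider either side. Lane $1$ of the root is ON. Suppose
$ub$ is a prefix of $\alpha$ and lane $1$ of $T_u$ is ON. Lane $b$ of $C_u$ is ON too, so lane $0$ of $T_{ub}$
is OFF and its lane $1$ is ON. By induction lane $1$ of the leaf $T_\alpha$ is ON. This holds on both sides, so
$\alpha\in X\cap Y$.

For feasibility, take any $\alpha\in X\cap Y$ and put chain $j$ on lane $\alpha_j$. For $|u|<\ell$, put $T_u$ on
lane $1$ if $u$ is a prefix of $\alpha$, and on lane $0$ otherwise. The leaves follow their settings. If $T_u$ is
on lane $1$ and $C_u$ is on lane $b$, then $ub$ is a prefix of $\alpha$, so $T_{ub}$ is on lane $1$. Hence every
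clause has an unblocked lane, and we route it there.
\end{proof}

\begin{lemma}[No cone sees both sides]\label{lem:apart}
In $\Tr(\ell,2r+3)$, no set $\Cone_r(z)$ contains both a left cell and a right cell.
\end{lemma}

\begin{proof}
Put $L=2r+3$. A walk from the left side to the right side has a subwalk that leaves the last left switch of
some chain, stays in that chain's middle switches, and ends on entering its first right switch. Consider the
first cell that this subwalk visits in each of the $L$ middle switches and in that right switch. These $L+1$
cells occur in order, and their ranks alternate between $2$ and $3$. By Lemma~\ref{lem:zigzag}(a), the walk has
at least $L-1=2r+2$ reversals. Now apply Lemma~\ref{lem:zigzag}(b).
\end{proof}

\subsection{The bandwidth lower bound}

We use one external result.

\begin{fact}[Kalyanasundaram and Schnitger \cite{ks}; Razborov \cite{razborov}]\label{fact:disj}
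There is a constant $\gamma>0$ with the following property. Suppose Alice and Bob hold subsets of an
$m$-element set. Any public-coin protocol that decides whether the subsets intersect, with error at most $1/3$
on every input, exchanges at least $\gamma m$ bits in the worst case.
\end{fact}

\begin{theorem}[The price of a reversal bound]\label{thm:price}
There is an absolute constant $c_0>0$ such that the following holds for all $r\ge0$ and $\ell,p,w\ge1$. Suppose
a randomized machine solves the disjoint union of $p$ copies of $\Tr(\ell,2r+3)$, makes at most $r$ reversals,
and uses at most $B$ flags, each of width at most $w$. Then, whatever its number of rounds,
\[
wB\ \ge\ c_0\,p\,2^\ell .
\]
\end{theorem}

\begin{proof}
Put $n=2^\ell$. We use only queries that pose $\theta(X_i,Y_i)$ in copy $i$ with $X_i\cap Y_i\ne\varnothing$ for
every $i$. They are feasible by Lemma~\ref{lem:address}.

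\emph{(i) Two-party simulation.} Give the sets $X_i$ to Alice and the sets $Y_i$ to Bob. They draw a
deterministic machine with public coins. Only the leaf dials have pins that vary, and these dials conflict only
with clauses on their own side. So Alice knows all left and middle labels, and Bob knows all right and middle
labels.

Assign a cell $z$ to Alice if $\Cone_r(z)$ has no right cell, and to Bob otherwise. By Lemma~\ref{lem:apart},
each player knows all labels in the cones of that player's cells, and every left cell is Alice's. By
Lemma~\ref{lem:local}(a), a player who knows the earlier flag bits can compute the contributions of that
player's cells to the next flag. Alice sends the sum of hers, using $w$ bits. Bob adds his and returns the flag
bit. After at most $(w+1)B$ bits, Alice knows the outputs of all left cells. From them she reads an address in
each copy, by a fixed rule that is correct on valid outputs.

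\emph{(ii) From searching to deciding.} We hide a planted solution by a random relabelling, a device used by
Raz and Wigderson \cite{rw}. Let $m=p(n-1)$, and take a disjointness instance on $m$ elements. Split the
universe into $p$ blocks of size $n-1$. Add to each block a dummy element held by both players. Using public
coins, map each enlarged block to $\{0,1\}^\ell$ by an independent uniform bijection. Let $X_i,Y_i$ be the images
of the players' sets in block $i$. They intersect, because of the dummy.

Run the simulation. Alice takes the first copy, if any, whose address is not the image of the dummy. If she
holds the element with that address, she names it, and Bob says whether he holds it too. They report an
intersection only if both hold it. They therefore never err on disjoint inputs.

Suppose the original sets meet in block $i$, so that $|X_i\cap Y_i|\ge2$. Condition on the deterministic machine
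and on all the sets $X_j,Y_j$. This fixes the output. The image of the dummy of block $i$ is still uniform on
$X_i\cap Y_i$, since permuting the common elements of the block changes neither $X_i$ nor $Y_i$. Thus, with
probability at least $\frac23\cdot\frac12$, the output is valid and the address in copy $i$ is not the dummy's.
In that event Lemma~\ref{lem:address} shows that the element Alice selects is common to the original sets.

Three independent repetitions reduce the error to at most $(2/3)^3<1/3$. By Fact~\ref{fact:disj},
\[
3\bigl((w+1)B+\lceil\log(m+1)\rceil+1\bigr)\ \ge\ \gamma m .
\]
For $m$ above an absolute constant $m_0$ this gives $(w+1)B\ge\gamma m/6$. Since $w+1\le2w$ and $m\ge pn/2$, we
get $wB\ge\gamma pn/24$.

\emph{(iii) Small cases.} If $m\le m_0$, then $pn\le2m_0$, so it is enough to show $B\ge1$. Take
$X_1=\{0,1\}^\ell$, let $Y_1$ be either of two different singletons, and fix the other sets. The two queries
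force different addresses in the first copy. If $B=0$, step (i) shows that the outputs of left cells do not
depend on $Y_1$. The machine then errs with probability at least $1/2$ on one of the queries.
\end{proof}

The next corollary extends the separation of constant from linear rounds in \cite[Corollary 4]{aono} to every
number of reversals.

\begin{corollary}[A linear price at every level]\label{cor:level}
There is a constant $C$ such that, for all $r\ge0$ and $N\ge C(r+1)\log(r+2)$, some topology with at most $N$
cells, depth four and maximum degree three has both of the following properties. A flagless machine solves it in
$O(r+1)$ rounds. Every machine that solves it with at most $r$ reversals and flags of width at most $w$ has
$B=\Omega(N/w)$. The implied constants are absolute.
\end{corollary}

\begin{proof}
Let $\ell\ge1$ be least with $2^\ell\ge\ell(r+1)$. Then $\ell=O(\log(r+2))$ and $2^\ell\le2\ell(r+1)$. By
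\eqref{eq:size}, $\Tr(\ell,2r+3)$ has at most $120\cdot2^\ell$ cells. Take
$p=\lfloor N/(120\cdot2^\ell)\rfloor$ copies. For large enough $C$ we have $p\ge1$, and so $p2^\ell\ge N/240$.
Theorem~\ref{thm:price} gives the lower bound. Each copy has diameter $O(r+1)$. In that many rounds its cells can
flood their markers and all choose the lexicographically first thin valid output for the copy.
\end{proof}

\subsection{Matching upper bounds}

We now consider an arbitrary topology, with no bound on degree or depth. The plan is to cut the fabric into
pieces of small diameter and small boundary. Each piece then announces which boundary values it can accept.

Let $\Gamma(q)$ be the closed neighbourhood of $q$ in the fabric. Let $\Phi_q$ be the conjunction of the
following conditions on the output bits in $\Gamma(q)$. If $q$ is a pin, it is ON. If $q$ is ON, then no cell in
conflict with it is ON, exactly one predecessor is ON unless $q$ is a start, and exactly one successor is ON
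unless $q$ is a goal. The constraint $\Phi_q$ depends on the query only through the two markers of $q$.

\begin{lemma}[Local form of the task]\label{lem:csp}
An output satisfies every $\Phi_q$ if and only if it is thin and valid.
\end{lemma}

\begin{proof}
A directed path has at most one cell of each rank, so a thin valid output satisfies the constraints.
Conversely, assume the constraints. Following ON predecessors from an ON cell must lead to the start, and
following ON successors must lead to the goal. So the output is valid. Uniqueness of ON successors leaves only
one ON path from the start to the goal.
\end{proof}

Fix an integer $d\ge1$. Let $Q'$ be the union of the components of diameter greater than $2d$. Choose a maximal
set of \emph{centres} $x_1,\dots,x_m\in Q'$ at pairwise distance greater than $2d$. Their balls of radius $2d$
cover $Q'$. Their balls of radius $d$ are disjoint, and none is a whole component, so each has more than $d$
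cells. Hence $m\le N/d$.

Say that $A\subseteq Q$ \emph{splits} a set if that set meets both $A$ and its complement. Define
\[
\partial A=\{v\in Q:\ A\text{ splits }\Gamma(v)\}.
\]
Part (a) below uses the uncrossing step of Svitkina and Tardos \cite{st}. Part (b) is the random partition of
C\u{a}linescu, Karloff and Rabani \cite{ckr}. We prove both in the form needed.

\begin{lemma}[Two partitions]\label{lem:partition}
Suppose $Q'\neq\varnothing$. For each of the following bounds there is a partition of $Q'$ into possibly empty
sets $A_j\subseteq\Ball(x_j,3d)$, $1\le j\le m$, that satisfies it:
\[
\text{(a)}\quad \max_j|\partial A_j|\le\frac{2N}{d};\qquad\qquad
\text{(b)}\quad \Bigl|\bigcup_j\partial A_j\Bigr|\le\frac{2N}{d}\,(1+\ln m).
\]
\end{lemma}

\begin{proof}
Let $I=\{2d,\dots,3d-1\}$. If $v\in\partial\Ball(x,t)$, then $\dist(x,v)\in\{t,t+1\}$. So for fixed $x$ and $v$
this happens for at most two of the $d$ radii $t\in I$.

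(a) By averaging, choose $A_j=\Ball(x_j,t_j)$ with $t_j\in I$ and $|\partial A_j|\le2N/d$. These sets cover $Q'$
but may overlap. For any sets $A,A'$ we have
\begin{equation}\label{eq:posi}
|\partial(A\setminus A')|+|\partial(A'\setminus A)|\ \le\ |\partial A|+|\partial A'| .
\end{equation}
To see this, compare the contributions of one cell $v$. If both differences split $\Gamma(v)$, then $\Gamma(v)$
contains a point of each, so both $A$ and $A'$ split it. If neither $A$ nor $A'$ splits $\Gamma(v)$, then
neither difference does. These two observations give \eqref{eq:posi}.

Suppose $A_i$ and $A_j$ overlap, with $i\ne j$. By \eqref{eq:posi}, either
$|\partial(A_i\setminus A_j)|\le|\partial A_i|$ or $|\partial(A_j\setminus A_i)|\le|\partial A_j|$. In the first
case replace $A_i$ by $A_i\setminus A_j$. Otherwise replace $A_j$ by $A_j\setminus A_i$. The union is unchanged,
no boundary grows in size, and $\sum_j|A_j|$ falls. Repeating this step yields the partition.

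(b) Choose $t\in I$ uniformly and, independently, a uniform order of the centres. Assign each cell of $Q'$ to
the first centre within distance $t$. Fix $v\in Q'$, and let $x$ be the first centre whose ball of radius $t$
meets $\Gamma(v)$. If that ball contains $\Gamma(v)$, then all of $\Gamma(v)$ is assigned to $x$, and $v$ lies
in no boundary. Otherwise $v\in\partial\Ball(x,t)$, and we say that $x$ \emph{cuts} $v$.

List the centres by nondecreasing distance from $v$. A ball of radius $t$ meets $\Gamma(v)$ exactly when its
centre is within distance $t+1$ of $v$. So the $i$th centre of the list cuts $v$ only if $t$ takes one of two
values and this centre precedes the $i-1$ earlier ones in the random order. That has probability at most
$2/(di)$. Summing over $i$ and $v$ gives (b) in expectation, and hence for some outcome.
\end{proof}

\begin{proposition}[Streaming and boundary tables]\label{prop:upper}
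For every topology with $N$ cells and every integer $d\ge1$, each of the following suffices for a deterministic
machine to solve it:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item no local messages, and $2N$ OR flags;
\item $6d$ rounds of local messages, followed by at most $8^{N/d}$ OR flags;
\item when $d\le N$, $6d$ rounds of local messages, followed by at most $(2N/d)(1+\ln(N/d))$ flags of
unrestricted width.
\end{enumerate}
The flags do not depend on one another, so any number of them may share a round.
\end{proposition}

\begin{proof}
A designated cell can announce a bit through an OR flag while all other cells contribute $0$. For (a), announce
every marker in this way, as in the streaming machines of \cite{aono}. All cells then compute the
lexicographically first thin valid output.

For (b) and (c), flood the markers for $6d$ rounds. Each component outside $Q'$ now knows all its constraints
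and takes their lexicographically first solution. If $Q'$ is empty, we are done. Otherwise fix in advance a
partition from Lemma~\ref{lem:partition}. The centre $x_j$ and all cells of $A_j$ know every $\Phi_q$ with
$q\in A_j$.

Put $\Sigma=\bigcup_j\partial A_j$, and call $v$ \emph{interior} to $A_j$ if $\Gamma(v)\subseteq A_j$. Each cell
of $Q'$ is either in $\Sigma$ or interior to its own part, and not both. The constraints of $A_j$ read only cells
of $\partial A_j$ and cells interior to $A_j$. No constraint of another part reads a cell interior to $A_j$.
Call an assignment of $\partial A_j$ \emph{acceptable} if it extends over the interior of $A_j$ to satisfy the
constraints of $A_j$. Then an assignment of $\Sigma$ extends to a solution on $Q'$ if and only if its
restriction to each $\partial A_j$ is acceptable. By feasibility and Lemma~\ref{lem:csp}, such an assignment
exists.

It is enough to make one such assignment known to all cells. The cells of $\Sigma$ output their values in it.
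The interior cells of $A_j$ output their values in its lexicographically first extension that satisfies the
constraints of $A_j$.

For (b), use partition (a) of the lemma. Each centre $x_j$ announces one bit for every assignment of
$\partial A_j$, saying whether it is acceptable. This takes at most $(N/d)\,2^{2N/d}\le8^{N/d}$ flags. All cells
then choose the lexicographically first assignment of $\Sigma$ that every table accepts.

For (c), use partition (b) of the lemma. Take the semigroup of subsets of $Q\times\{0,1\}^2$ under union, and
let each cell contribute its name and markers. The sum determines the query, so a flag can be any Boolean
function of the query. Use $|\Sigma|$ flags to announce the values on $\Sigma$ of the lexicographically first
thin valid output.
\end{proof}

\subsection{The reversal--bandwidth trade-off}

Let $\beta_w(N,r)$ be the least $B$ such that every topology with at most $N$ cells is solved by a randomized
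machine with at most $r$ reversals and at most $B$ flags of width at most $w$. Write $\beta_\infty(N,r)$ when the
width is unrestricted.

\begin{theorem}[Reversal--bandwidth trade-off]\label{thm:tradeoff}
There are absolute constants $c,C>0$ such that, whenever $\mu=N/(r+1)\ge19$ and $w\ge1$,
\begin{align*}
\frac{c}{w}\,\min\{N,\,2^{\mu/48}\}\ &\le\ \beta_w(N,r)\ \le\ \min\{2N,\,2^{36\mu}\},\\
\lfloor\mu/19\rfloor\ &\le\ \beta_\infty(N,r)\ \le\ C\mu\log\mu .
\end{align*}
The lower bounds hold on topologies of depth four and maximum degree at most four. The upper bounds are attained
by deterministic machines. The first upper bound uses only OR flags and also holds for $\mu<19$.
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Since $8r+19\le19(r+1)$, we may take $p=\lfloor\mu/19\rfloor$ in
Proposition~\ref{prop:sum}. Thus $\beta_w\ge\beta_\infty\ge\lfloor\mu/19\rfloor\ge1$. Next put
\[
\ell=\bigl\lfloor\min\{\log(N/192),\ \mu/48\}\bigr\rfloor .
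\]
If $\ell<1$, then $\min\{N,2^{\mu/48}\}<384$, and $\beta_w\ge1$ is enough. If $\ell\ge1$, then by
\eqref{eq:size} the topology $\Tr(\ell,2r+3)$ has at most $96\cdot2^\ell+24\ell(r+1)\le N$ cells. Also
$2^\ell\ge\min\{N,2^{\mu/48}\}/384$. Apply Theorem~\ref{thm:price} with $p=1$.

\emph{Upper bounds.} Proposition~\ref{prop:upper}(a) uses $2N$ flags and no reversals. For $r<5$ this proves
both bounds, since then $2N\le10\mu$. For $r\ge5$, put $d=\lfloor(r+1)/6\rfloor$, so that $N/d\le12\mu$. In the
machines of Proposition~\ref{prop:upper}(b) and (c), a causal path crosses at most $6d\le r+1$ fabric edges, and
so has at most $r$ reversals. These machines use at most $2^{36\mu}$ and $24\mu(1+\ln(12\mu))$ flags,
respectively. A topology with fewer than $d$ cells has $Q'=\varnothing$ and needs no flags.
\end{proof}

The second line of the theorem shows that the first needs its dependence on width. At $r\approx\sqrt N$, for
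example, OR flags cost $\Theta(N)$ bits in the worst case, while unrestricted flags cost $O(\sqrt N\log N)$.

\begin{corollary}[Rounds without a direction restriction]\label{cor:rounds}
Fix $w\ge1$. Let $N\ge19$ and $1\le k\le N$. For machines with $k$ flags of width at most $w$ per round, the
worst-case number of rounds needed to solve a topology with at most $N$ cells is
\[
\Theta\!\left(\frac{N}{k+\log N}\right).
\]
This holds for both deterministic and randomized machines.
\end{corollary}

\begin{proof}
Suppose $R$ rounds always suffice. Then $R\ge1$ by Theorem~\ref{thm:eleven}. An $R$-round machine makes at most
$R-1$ reversals and has $B=kR$. If $R\le N/(48\log N)$, then Theorem~\ref{thm:tradeoff} with $r=R-1$ gives
$kR\ge cN/w$. Hence $R\ge\min\{N/(48\log N),\,cN/(wk)\}$.

Conversely, Proposition~\ref{prop:upper}(a) takes at most $\lceil2N/k\rceil$ rounds.
Proposition~\ref{prop:upper}(b) with $d=\lceil6N/\log N\rceil$ takes at most $6d+\sqrt N=O(N/\log N)$ rounds, even
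with one flag per round. Use the faster of the two machines.
\end{proof}

\section{Related work}

\subsection{Direction-restricted cellular computation}

The closest work is \cite{aono}, and we know of no other bounds for its model. One-way cellular automata go
back to Dyer \cite{dyer}, and Kutrib and Malcher \cite{km} study arrays with narrow links between cells. Those
papers concern language recognition by a uniform rule. Here the rule may depend on the topology, and every cell
produces output. In distributed computing, advance knowledge of the network is the defining feature of the
supported model \cite{fhss}. Counting direction changes along a path is a familiar way to analyse alternating
sweeps, as in Yen's version of the Bellman--Ford algorithm \cite{yen}.

\subsection{Other neighbours}

\paragraph{Small cuts and disjointness.}
Joining two $n$-element structures through the $O(\log n)$ bits of an index is the bit-gadget idea of Abboud,
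Censor-Hillel and Khoury \cite{ack}, developed further with Paz \cite{ackp}. Our tree pair follows that idea. It
realizes it with linear size, degree three and depth four, for a search task whose inputs are all feasible.
Encoding variables and clauses by agents is standard in hardness proofs for multi-agent path finding; see, for
example, \cite{gh}.

\paragraph{Hybrid networks.}
The HYBRID model \cite{ahkss} combines unlimited local messages with a limited global network. Kuhn and
Schneider \cite{kuhn} adapted reductions from disjointness to it, and Anagnostides and Gouleakis \cite{ag}
combined their simulation with a bit gadget. They obtain $\widetilde\Omega(n^{1/3})$ round bounds for diameter and
radius, respectively. Step (i) in the proof of Theorem~\ref{thm:price} is a simulation of this type. In our
version the players are separated by reversals, so it remains valid for any number of rounds. Fraigniaud et al.\
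\cite{fraigniaud} compare the possible orders of local and broadcast rounds, and show that unrestricted local
rounds can be performed first. Our upper bounds use that order.

\paragraph{Graph partitions.}
Choosing a ball with a thin boundary goes back at least to Awerbuch \cite{awerbuch}. Uncrossing a cover by
inequality \eqref{eq:posi} is a tool of min--max partitioning \cite{st,bansal}. Tables of acceptable boundary
values are standard in dynamic programming over separators. Proposition~\ref{prop:upper}(b) combines these tools.
It needs a bound on each boundary separately, because a table is exponential in the size of its boundary.

\section{Discussion}

\subsection{What is not claimed}

\begin{enumerate}[leftmargin=1.8em,itemsep=3pt]
\item \textbf{No efficient local computation.} The general upper bounds use large messages and exhaustive
search inside cells. They measure communication only. The lower bounds also apply to machines with small cells.
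\item \textbf{No hardness for one query alone.} A machine can have the answer to one fixed query built in. The
causal path of Theorem~\ref{thm:main}(i) is identified by comparing two runs.
\item \textbf{No statement about grids.} As in \cite{aono}, each agent has its own admissible space-time graph.
We do not embed the constructions in a grid on which all agents move freely.
\end{enumerate}

\subsection{Status of each claim}

Fact~\ref{fact:disj} is quoted. Every other numbered result is proved above. No proof has been machine-checked,
and none relies on computation.

\subsection{Future work}

Two gaps remain in Theorem~\ref{thm:tradeoff}: the constant in the exponent for bounded width, and a factor
$\log\mu$ for unrestricted width. We also do not know the worst-case round complexity when local states and
messages have constant size.

\section{Conclusion}

On the worst topologies with $a$ agents, a flagless cellular machine must carry information along a path that
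changes temporal direction $a-1$ times, and it never needs more. Constant-width global flags can replace those
changes of direction. Their worst-case cost stays linear in the number of cells until order $N/\log N$ reversals
are allowed. With $1\le k\le N$ such flags per round, the same threshold fixes the worst-case running time at
$\Theta(N/(k+\log N))$ rounds.

\end{document}
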